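\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\High}{\mathrm{High}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\ceps}{c_{\epsilon}}
\newcommand{\muhat}{\widehat\mu}
\newcommand{\mutil}{\widetilde\mu}
\newcommand{\Mtil}{\widetilde M}
\newcommand{\event}{\mathcal{E}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\class}{\mathcal{M}}
\newcommand{\Mean}[1]{\mu_{[#1]}}
\newcommand{\symdiff}{\mathbin{\triangle}}
\newcommand{\topk}{\textsc{Best-$K$-Arm}}
\newcommand{\LUCB}{\textsf{LUCB}}
\newcommand{\LUCBr}{\textsf{lil'RandLUCB}}
\newcommand{\lilCLUCB}{\textsf{lil'CLUCB}}

\title{A Short Analysis of lil'RandLUCB for\\
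Best-$K$ Identification in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \topk{} problem asks for the $K$ arms of highest mean among $N$ stochastic
arms, to be found with prescribed confidence from few samples. Jiang, Li and Qiao
proved that their randomized algorithm \LUCBr{} solves it with a nearly optimal
number of samples. We give a short, self-contained proof of their theorem, for the
same algorithm and with the same success probability. Their case analysis is
replaced by one observation: the means of the two arms being compared lie in a
short interval that also contains the $K$-th and $(K+1)$-th largest means.
\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit consists of $N$ unknown reward distributions,
called arms, which a learner may sample one at a time. In the \topk{} problem, the
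learner has to name the $K$ arms of highest mean, and pays for every sample. The
cost of classifying arm $i$ is governed by its gap $\Delta_i$, the distance from
its mean to the nearest mean on the other side of the top-$K$ boundary.

Jiang, Li and Qiao~\cite{JLQ17} introduced \LUCBr{} for this problem. Their main
theorem says that, with probability at least $1-\ceps\delta$, the algorithm is
correct and its expected number of samples is
\begin{equation}\label{eq:bound}
O\left(\sum_{i\in\inst}\Delta_i^{-2}
\left(\log\delta^{-1}+\log N+\log\log\Delta_i^{-1}\right)\right).
\end{equation}
In each round the algorithm selects two arms and samples one of them at random.
Most of the original proof is spent showing that the less sampled of the two still
has a confidence radius of at least a constant times its gap. That argument uses a
lemma comparing means with gaps, and then three cases according to which of the two
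arms are optimal. The last case splits again and ends with a weighted sum of two
inequalities. This paper shows that these steps can be avoided.

\paragraph{One interval in place of the cases.}
Let $r$ bound the confidence radii of the two selected arms. Take the interval
between their empirical means and extend it by $r$ at both ends. If the algorithm
does not stop, this interval is shorter than $4r$. It contains the true means of
both arms, and the inequality that proves correctness shows that it also contains
the $K$-th and $(K+1)$-th largest means. So both gaps are less than $4r$. The
running time is then bounded by the waiting time for a fixed number of heads of a
fair coin.

\paragraph{A self-contained proof.}
The only outside result we use is Hoeffding's maximal inequality. In particular,
we prove the finite law of the iterated logarithm (LIL) that \cite{JLQ17} quotes.
We obtain it in two-sided form with the same constant, which accounts for a factor
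of $2$ omitted from the union bound in~\cite{JLQ17}. We also do not need the
confidence radius to be monotone in the number of samples.

\paragraph{Extension to combinatorial pure exploration.}
The other two theorems of~\cite{JLQ17} concern a second algorithm, \lilCLUCB{}. One
is proved there in four cases and the other by quoting~\cite[Lemma~10]{CLK14}. We
add a single short proof of both. The main theorem does not depend on it.

\subsection{Related Work}

The choice of the two arms comes from the \LUCB{} algorithm of Kalyanakrishnan et
al.~\cite{KTAS12}. Their analysis compares confidence intervals with the midpoint of
the $K$-th and $(K+1)$-th means, and shows that \emph{at least one} of the two arms
is undersampled. This suffices when both arms are pulled, but does not directly
cover \LUCBr{}, which might pull that arm with very small probability.

Inequalities that control the less sampled arm, or both arms, were proved by
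Gabillon et al.~\cite{GGL12} for \textsf{UGapE}, by Jiang et al.~\cite{JLQ17}, and
by R\'eda et al.~\cite[Lemma~4]{RKD21} for a family of algorithms that includes
\LUCB{}. The argument of~\cite{JLQ17} reappears in~\cite{PJJ20}. These are the
closest earlier results, and our inequality~\eqref{eq:gaps} is of the same kind. The
earlier proofs known to us branch on the optimality of each of the two arms; our
contribution is the proof by one interval.

Several other ingredients are borrowed. The radius and the one-sided form of
Lemma~\ref{lem:lil} are due to Jamieson et al.~\cite{JMNB14}, who also state a
variant of Lemma~\ref{lem:invert}. We prove Lemma~\ref{lem:lil} by the classical
method of geometric blocks (see, e.g., \cite{HRMS21,VFLR20}). The two unequal
confidence levels are due to Simchowitz et al.~\cite{SJR17}. From~\cite{JLQ17} we
keep the good event, the standard correctness argument, and the idea of following
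the less sampled arm at the cost of a factor of $2$. For \lilCLUCB{} we use the
exchange sets of Chen et al.~\cite{CLK14}, together with a hybrid weight vector like
the one Huang et al.~\cite{HOLC18} use for a different algorithm.

\section{Preliminaries}

\paragraph{Notations.}
Let $\inst$ be the set of $N\ge2$ arms. A reward $X$ of arm $i$ has mean $\mu_i$ and
is $\sigma$-sub-Gaussian, that is,
$\mathbf{E}[e^{\lambda(X-\mu_i)}]\le e^{\sigma^2\lambda^2/2}$ for all real
$\lambda$. We draw all rewards independently in advance, and write $\muhat_{i,n}$
for the average of the first $n$ rewards of arm $i$. Let $\Mean{j}$ be the $j$-th
largest mean. In \topk{} we have $1\le K<N$ and $\Mean{K}>\Mean{K+1}$, the set of
the best $K$ arms is $\OPT$, and
\[
\Delta_i=\begin{cases}
\mu_i-\Mean{K+1}, & i\in\OPT,\\
\Mean{K}-\mu_i, & i\notin\OPT.
\end{cases}
\]
Logarithms are natural. Bounds of the form~\eqref{eq:bound} carry the usual
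conventions: $\sigma$ is a constant, the gaps are at most a constant, and
$\log\log z$ means $\log\log\max\{z,e\}$. Our explicit bounds hold without these
conventions.

\paragraph{Finite Form of LIL.}
Fix $\eps\in(0,1)$. For $n\ge1$ and $0<\omega<\log(1+\eps)$, put
\[
U(n,\omega)=(1+\sqrt\eps)
\sqrt{\frac{2\sigma^2(1+\eps)}{n}\log\frac{\log((1+\eps)n)}{\omega}},
\qquad
\ceps=\frac{2+\eps}{\eps}\left(\frac1{\log(1+\eps)}\right)^{1+\eps}.
\]
Note that $U$ decreases in $\omega$. Appendix~\ref{app:tech} proves the following
two facts about it.

\begin{lemma}[Two-Sided LIL]\label{lem:lil}
For each arm $i$ and each $0<\omega<\log(1+\eps)$, with probability at least
$1-\ceps\omega^{1+\eps}$ we have $|\muhat_{i,n}-\mu_i|<U(n,\omega)$ for all $n\ge1$.
\end{lemma}

\begin{lemma}[Inverting the Radius]\label{lem:invert}
Let $0<\delta/(2N)<\log(1+\eps)$ and $\rho>0$. If $U(n,\delta/(2N))\ge\rho$, then
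\[
n<\tau(\rho):=2x\log\frac{2N\log(2x+3)}{\delta},
\qquad\text{where } x=\frac{16\sigma^2}{\rho^2}.
\]
\end{lemma}

For $\delta<1$ we have
$\tau(\rho)=O\left(\sigma^2\rho^{-2}
(\log\delta^{-1}+\log N+\log\log(\sigma/\rho))\right)$,
with an absolute constant.

\section{\LUCBr{}}

Algorithm~\ref{alg:rand} is the algorithm of~\cite{JLQ17}. In a given round, $T_i$
is the number of samples taken so far from arm $i$, and $\muhat_i=\muhat_{i,T_i}$.
Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{\LUCBr{} \cite{JLQ17}}\label{alg:rand}
Take one sample from every arm\;
\For{rounds $t=1,2,\ldots$}{
  $\High\gets$ the $K$ arms with the largest $\muhat_i$, and
  $\Low\gets\inst\setminus\High$\;
  $u_i\gets U(T_i,\delta/[2(N-K)])$ for $i\in\High$, and
  $u_i\gets U(T_i,\delta/(2K))$ for $i\in\Low$\;
  $L\gets\min_{i\in\High}(\muhat_i-u_i)$, attained at arm $h$\;
  $R\gets\max_{i\in\Low}(\muhat_i+u_i)$, attained at arm $l$\;
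  \lIf{$L\ge R$}{\Return $\High$}
  Sample $h$ with probability $T_l/(T_h+T_l)$, and $l$ otherwise\;
}
\end{algorithm}

The main theorem is stated below and proved in Appendix~\ref{app:rand}. The range of
$\delta$ excludes only values for which the guarantee is vacuous.

\begin{theorem}[{\cite[Theorem~3.1]{JLQ17}}]\label{theo:rand}
Let $0<\delta<1/\ceps$. There is an event $\event$ of probability at least
$1-\ceps\delta$ such that, conditioned on $\event$, \LUCBr{} almost surely returns
$\OPT$, and its expected number of samples is at most
\[
N+2\left\lceil\sum_{i\in\inst}\tau(\Delta_i/4)\right\rceil
=O\left(\sum_{i\in\inst}\Delta_i^{-2}
\left(\log\delta^{-1}+\log N+\log\log\Delta_i^{-1}\right)\right).
\]
\end{theorem}

The expectation is conditional in~\cite{JLQ17} as well, and it has to be.%
\footnote{Take $K=1$ and Gaussian arms with means $1,0,0$. With positive
probability, the last two arms satisfy $|\muhat_{i,n}|<U(n,\delta/2)$ for all $n$,
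while the first reward of the best arm is below $-\sup_n U(n,\delta/2)$. Then the
best arm is never sampled again and $L<0<R$ in every round. So the unconditional
expectation is infinite.}

\section{\lilCLUCB{}}

In combinatorial pure exploration, a family $\class$ of subsets of $\inst$ is given.
Write $v(A)=\sum_{i\in A}v_i$ for a weight vector $v$. The target $\OPT$ is the
unique maximizer of $\mu(\cdot)$ over $\class$, and the gaps are
\[
\Delta_i=\mu(\OPT)-\max\{\mu(A):A\in\class,\ i\in A\symdiff\OPT\}.
\]
The \emph{width} $w$ of $\class$, introduced in~\cite{CLK14}, is the least integer
with the following property. For all $A,B\in\class$ and $i\in A\symdiff B$, there is
an \emph{exchange set} $b$ for $(A,B,i)$, meaning that
\[
i\in b\subseteq A\symdiff B,\qquad |b|\le w,\qquad
A\symdiff b\in\class,\qquad B\symdiff b\in\class.
\]
Taking $b=A\symdiff B$ shows that $w\le N$. For the family of all $K$-subsets,
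$w=2$ and the gaps are those of \topk{}.

After one sample from every arm, each round of \lilCLUCB{} goes as follows. Let $M$
maximize $\muhat(\cdot)$ over $\class$, and let $u_i=U(T_i,\delta/N)$. Set
$\mutil_i=\muhat_i-u_i$ for $i\in M$ and $\mutil_i=\muhat_i+u_i$ for $i\notin M$, and
let $\Mtil$ maximize $\mutil(\cdot)$ over $\class$. If $\Mtil=M$, return $M$.
Otherwise, sample an arm of $M\symdiff\Mtil$ with the largest $u_i$. The next theorem
is proved in Appendix~\ref{app:clucb}.

\begin{theorem}[{\cite[Theorems~4.1 and~4.2]{JLQ17}}]\label{theo:clucb}
Let $\delta\in(0,1)$. With probability at least $1-\ceps\delta^{1+\eps}/N^\eps$,
\lilCLUCB{} returns $\OPT$, and its number of samples is at most
\[
N+\sum_{i\in\inst}\tau\left(\frac{\Delta_i}{3w}\right)
=O\left(w^2\sigma^2\sum_{i\in\inst}\Delta_i^{-2}
\left(\log\delta^{-1}+\log N+\log\log\Delta_i^{-1}\right)\right).
\]
For \topk{}, this is the bound~\eqref{eq:bound}.
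\end{theorem}

\begin{thebibliography}{HRMS21}

\bibitem[CLK+14]{CLK14}
S.~Chen, T.~Lin, I.~King, M.~R.~Lyu, and W.~Chen.
Combinatorial pure exploration of multi-armed bandits.
In \emph{NIPS}, 2014.

\bibitem[GGL12]{GGL12}
V.~Gabillon, M.~Ghavamzadeh, and A.~Lazaric.
Best arm identification: A unified approach to fixed budget and fixed confidence.
In \emph{NIPS}, 2012.

\bibitem[HOLC18]{HOLC18}
W.~Huang, J.~Ok, L.~Li, and W.~Chen.
Combinatorial pure exploration with continuous and separable reward functions and
its applications.
In \emph{IJCAI}, 2018. arXiv:1805.01685.

\bibitem[HRMS21]{HRMS21}
S.~R.~Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon.
Time-uniform, nonparametric, nonasymptotic confidence sequences.
\emph{Annals of Statistics}, 49(2), 2021.

\bibitem[JLQ17]{JLQ17}
H.~Jiang, J.~Li, and M.~Qiao.
Practical algorithms for best-$K$ identification in multi-armed bandits.
arXiv:1705.06894, 2017.

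\bibitem[JMNB14]{JMNB14}
K.~Jamieson, M.~Malloy, R.~Nowak, and S.~Bubeck.
lil'UCB: An optimal exploration algorithm for multi-armed bandits.
In \emph{COLT}, 2014. arXiv:1312.7308.

\bibitem[KTAS12]{KTAS12}
S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone.
PAC subset selection in stochastic multi-armed bandits.
In \emph{ICML}, 2012.

\bibitem[PJJ20]{PJJ20}
A.~Pacchiano, H.~Jiang, and M.~I.~Jordan.
Robustness guarantees for mode estimation with an application to bandits.
arXiv:2003.02932, 2020.

\bibitem[RKD21]{RKD21}
C.~R\'eda, E.~Kaufmann, and A.~Delahaye-Duriez.
Top-$m$ identification for linear bandits.
In \emph{AISTATS}, 2021. arXiv:2103.10070.

\bibitem[SJR17]{SJR17}
M.~Simchowitz, K.~Jamieson, and B.~Recht.
The simulator: Understanding adaptive sampling in the moderate-confidence regime.
In \emph{COLT}, 2017. arXiv:1702.05186.

\bibitem[VFLR20]{VFLR20}
N.~Verzelen, M.~Fromont, M.~Lerasle, and P.~Reynaud-Bouret.
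Optimal change-point detection and localization.
arXiv:2010.11470, 2020.

\end{thebibliography}

\appendix

\section{Two Technical Lemmas}\label{app:tech}

We use Hoeffding's maximal inequality: if $S_n$ are the partial sums of independent
centered $\sigma$-sub-Gaussian variables, then for real $m\ge1$ and $z>0$,
\begin{equation}\label{eq:maximal}
\Pr\left[\max_{n\le m}|S_n|\ge z\right]\le2\exp\left(-\frac{z^2}{2\sigma^2m}\right).
\end{equation}
This is Doob's inequality for the submartingales $e^{\pm\lambda S_n}$ with
$\lambda=z/(\sigma^2m)$.

\begin{proof}[Proof of Lemma~\ref{lem:lil}]
Let $S_n=n(\muhat_{i,n}-\mu_i)$, $q=1+\eps$ and $p=(1+\sqrt\eps)^2\ge1+3\eps$. For
an integer $k\ge1$ and $q^{k-1}\le n<q^k$, we have $qn\ge q^k$, and so
\[
\big(nU(n,\omega)\big)^2\ge2\sigma^2q^k\cdot p\log\frac{k\log q}{\omega}.
\]
Apply~\eqref{eq:maximal} with $m=q^k$ and sum over $k$. Since $\omega<\log q$ and
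$\sum_k k^{-p}\le1+1/(p-1)$, the probability that $|S_n|\ge nU(n,\omega)$ for some
$n$ is at most
\[
2\sum_{k\ge1}\left(\frac{\omega}{k\log q}\right)^{p}
\le\left(2+\frac{2}{3\eps}\right)\left(\frac{\omega}{\log q}\right)^{1+\eps}
\le\ceps\omega^{1+\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
Let $\omega=\delta/(2N)$ and $y=n/x$. As $\eps<1$, the hypothesis gives
$y\le\log(\log(2n)/\omega)$. Using $\log y\le y/2$ and $\log(2x+3)>1$, we get
\[
\omega e^{y}\le\log(2x)+\log y<(1+y/2)\log(2x+3)\le e^{y/2}\log(2x+3).
\]
Hence $y<2\log(\log(2x+3)/\omega)$, which is the claim.
\end{proof}

\section{Missing Proof for \LUCBr{}}\label{app:rand}

\noindent\textbf{Theorem~\ref{theo:rand}} (restated)
\textit{Let $0<\delta<1/\ceps$. Conditioned on an event $\event$ of probability at
least $1-\ceps\delta$, \LUCBr{} almost surely returns $\OPT$, and its expected
number of samples is at most $N+2m$, where
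$m=\lceil\sum_{i\in\inst}\tau(\Delta_i/4)\rceil$.}

\begin{proof}
Let $\event$ be the event that, for all arms $i$ and all $n\ge1$,
\[
|\muhat_{i,n}-\mu_i|<\begin{cases}
U(n,\delta/(2K)), & i\in\OPT,\\
U(n,\delta/[2(N-K)]), & i\notin\OPT.
\end{cases}
\]
These $N$ confidence levels sum to $\delta<1/\ceps<\log(1+\eps)$. So
Lemma~\ref{lem:lil}, with $\omega^{1+\eps}\le\omega$, gives
$\Pr[\event]\ge1-\ceps\delta$. Assume $\event$ from now on.

\paragraph{Correctness.}
In a round with $\High\ne\OPT$, pick $i\in\High\setminus\OPT$ and
$j\in\OPT\setminus\High$. The radii $u_i$ and $u_j$ are exactly the error bounds
that $\event$ provides for these two arms. Therefore
\begin{equation}\label{eq:wrong}
L\le\muhat_i-u_i<\mu_i\le\Mean{K+1}<\Mean{K}\le\mu_j<\muhat_j+u_j\le R.
\end{equation}
In particular $L<R$, so the algorithm never returns a wrong set.

\paragraph{One interval bounds both gaps.}
Consider any round in which the algorithm does not stop, and let
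\[
r=\max_{j\in\{h,l\}}U(T_j,\delta/(2N)),
\qquad
W=[\muhat_l-r,\ \muhat_h+r].
\]
The number $r$ bounds the radii and the estimation errors of both $h$ and $l$. The
definition of $\High$ and the inequality $L<R$ give $0\le\muhat_h-\muhat_l<2r$. So
$W$ is shorter than $4r$, and it contains every point within $r$ of $\muhat_h$ or
$\muhat_l$, including $\mu_h$, $\mu_l$, $L$ and $R$.

It follows that $W$ also contains $\Mean{K}$ and $\Mean{K+1}$: they lie between
$\mu_l$ and $\mu_h$ if $\High=\OPT$, and between $L$ and $R$ otherwise,
by~\eqref{eq:wrong}. Each of $\Delta_h$ and $\Delta_l$ is thus a distance between two
points of $W$, and
\begin{equation}\label{eq:gaps}
\max\{\Delta_h,\Delta_l\}<4r.
\end{equation}
Let $a$ be the less sampled of $h$ and $l$, with $a=h$ in a tie. Applying
Lemma~\ref{lem:invert} to the count $T_j$ that attains $r$, we get
\begin{equation}\label{eq:lag}
T_a\le T_j<\tau(\Delta_a/4).
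\end{equation}

\paragraph{Counting the rounds.}
Implement the random choices with independent uniform variables $V_1,V_2,\ldots$ on
$[0,1]$, independent of the rewards: round $t$ samples $a$ exactly when
$V_t\le\max\{T_h,T_l\}/(T_h+T_l)$. Call $t$ a \emph{head} if $V_t\le1/2$. A sample
taken at a head always goes to $a$ and increases $T_a$ by one. Since the counts
start at $1$, \eqref{eq:lag} shows that each arm $i$ is sampled at fewer than
$\tau(\Delta_i/4)$ heads. So the algorithm stops no later than the $m$-th head.

The event $\event$ depends only on the rewards, so conditioned on $\event$ the heads
still come from independent fair coins. The $m$-th head therefore arrives almost
surely, at expected time $2m$. Adding the $N$ initial samples completes the proof.
\end{proof}

\section{Missing Proof for \lilCLUCB{}}\label{app:clucb}

An exchange set $b\subseteq A\symdiff B$ only moves arms between $A$ and $B$. Hence,
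for every weight vector $v$,
\begin{equation}\label{eq:exchange}
v(A\symdiff b)-v(A)=v(B)-v(B\symdiff b).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:clucb}]
We may assume $\ceps\delta^{1+\eps}/N^\eps<1$, which implies
$\delta/N<\log(1+\eps)$. By Lemma~\ref{lem:lil} and a union bound, with the stated
probability we have $|\muhat_i-\mu_i|<u_i$ for all arms in all rounds. Assume this,
and fix a round.

\paragraph{Correctness.}
Let $D=M\symdiff\Mtil$, and let $v$ equal $\mutil$ on $D$ and $\mu$ elsewhere.
Passing from $\mutil$ to $v$ raises the weights on $M\cap\Mtil$, lowers those outside
$M\cup\Mtil$, and changes no others. So $\Mtil$ also maximizes $v(\cdot)$ over
$\class$. If the algorithm stops, then $D$ is empty, $v=\mu$, and $M=\Mtil=\OPT$.

\paragraph{Sample complexity.}
Otherwise, let $a\in D$ be the sampled arm and let $r=u_a$. Then
$|v_i-\muhat_i|\le r$ on $D$, and $|v_i-\mu_i|\le2r$ for all $i$. We first find
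$A\in\class$ with
\[
a\in A\symdiff\OPT\qquad\text{and}\qquad v(A)\ge v(\Mtil)-wr.
\]
If $a\in\Mtil\symdiff\OPT$, take $A=\Mtil$. If not, take $A=\Mtil\symdiff b$, where
$b\subseteq D$ is an exchange set for $(\Mtil,M,a)$. By~\eqref{eq:exchange} and the
choice of $M$, we have $\muhat(A)-\muhat(\Mtil)\ge0$, and replacing $\muhat$ by $v$
changes this difference by at most $wr$.

Now let $b'$ be an exchange set for $(A,\OPT,a)$. By~\eqref{eq:exchange} and
$v(A\symdiff b')\le v(\Mtil)$,
\begin{align*}
\Delta_a&\le\mu(\OPT)-\mu(\OPT\symdiff b')=\mu(A\symdiff b')-\mu(A)\\
&\le v(A\symdiff b')-v(A)+2wr\le3wr.
\end{align*}
Since $r\le U(T_a,\delta/(2N))$, Lemma~\ref{lem:invert} gives
$T_a<\tau(\Delta_a/(3w))$. Each arm $i$ thus receives at most $\tau(\Delta_i/(3w))$
samples after its first, which is the stated bound.
\end{proof}

\end{document}
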